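\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calH}{{\cal H}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calG}{{\cal G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{{\bf E}}
\newcommand{\prob}{{\bf P}}
\newcommand{\one}{{\bf 1}}

\begin{document}
\title{The Possible Laws of Optimal Experimentation in Sequential Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
2020 Mathematics Subject Classification: 62C10, 60G42, 93E35.

\begin{abstract}
Rosenberg, Solan and Vieille bounded the expected amount of experimentation of an optimal decision rule by the expected range of the rewards times $h=\delta/(1-\delta)$, where $\delta$ is the discount factor. We replace this bound by a necessary and sufficient condition on the law of the whole experimentation process, valid for arbitrary positive discount weights. We also prove that in each fixed problem the expected amount is $o(h)$, and that no better rate holds in general. As an application, we show that its worst-case order in $K$-armed bandits is $\min\{h,\sqrt{Kh}\}$.
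\end{abstract}

Keywords: experimentation, sequential decision problems, sharp inequalities, bandits.

\section{Introduction}

A decision maker who cares about the future will sometimes pass over the action that looks best, because another one is more informative. The expected reward $\Delta_n$ that she gives up in stage $n$ measures how much she experiments in that stage. Since optimal rules can seldom be computed, one would like to know what optimality alone implies about the sequence $(\Delta_n)$ and about its sum $X$.

The closest earlier result is due to Rosenberg, Solan and Vieille (2009), henceforth RSV. Let $R$ be the difference between the highest and the lowest reward under the true parameter, let $\delta$ be the discount factor, and put $h=\delta/(1-\delta)$. Their Theorem 2.1 states that, for all priors and all information structures, every optimal rule satisfies
\begin{equation}\label{rsv}
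\E[X]\leq h\,\E[R].
\end{equation}
They show that the constant is tight, using examples that depend on $\delta$ and in which rewards are not observed.

Other related work concerns: (i) the payoffs of patient Bayesian agents, as in Aghion, Bolton, Harris and Jullien (1991) and Fudenberg and He (2026); (ii) prior-free bounds on Bayesian regret, as in Russo and Van Roy (2016, 2018) and Lattimore and Szepesv\'ari (2019); (iii) the choices that exogenous information can rationalize for a given reward function, as in de Oliveira and Lamba (2025); and (iv) the compensator of a submartingale, for which see the Garsia--Neveu lemma (Garsia (1973)), the sharp inequalities of Pemantle (1996), Os\c{e}kowski (2010) and Galtchouk and Sonin (2010), and the description of terminal laws by Gushchin (2018).

This note determines all the restrictions that optimality places on the joint law of $(R,\Delta_1,\Delta_2,\ldots)$. There is one inequality per stage, and the first of them implies (\ref{rsv}). Necessity is a refinement of the argument of RSV. The main point is sufficiency: each law that satisfies the inequalities is produced, exactly, by an optimal rule in a suitable decision problem. As a consequence we find the best bound on $\E[\Phi(X)]$ for every nondecreasing convex $\Phi$ and every law of $R$. Inequality (\ref{rsv}) is the linear case.

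We then improve the dependence on $\delta$. In any fixed problem $\E[X]=o(h)$ as $\delta\to1$, so that examples showing tightness must vary with $\delta$. The convergence of $\E[X]/h$ can, however, be arbitrarily slow. Finally, when there are $K$ actions and payoffs in $[0,1]$ are observed, $h$ can be replaced by $\min\{h,\sqrt{Kh}\}$. This is sharp up to a universal constant for all $K$ and $\delta$, even for independent Bernoulli arms.

\section{Setup and Results}

We use the model of RSV. A parameter $\theta$ is drawn from a measurable space according to a prior. In stage $n\geq1$ the decision maker receives an observation, and then selects an action $a_n$ in a compact metric space $A$. The observation is drawn from an arbitrary transition probability, given $\theta$ and the past observations and actions. The reward $u(\theta,a)$, which need not be observed, is jointly measurable and continuous in $a$. The functions $\overline u=\max_a u(\cdot,a)$ and $\underline u=\min_a u(\cdot,a)$ are integrable. These data form a \emph{decision problem}, and we set $R=\overline u-\underline u$.

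A decision rule $\sigma$ chooses $a_n$ as a measurable function of the history available in stage $n$. Let $\calH_n$ be the $\sigma$-field generated by this history. We write $\prob$ and $\E$ for the probability and the expectation induced by the rule, adding a subscript when needed. Define\footnote{The supremum is taken over a countable dense subset of $A$. By continuity and dominated convergence, it dominates $\E[u(\theta,a)\mid\calH_n]$ for each $\calH_n$-measurable action $a$. In particular $\Delta_n\geq0$.}
\[
u_n=\E[u(\theta,a_n)\mid\calH_n],\qquad
\overline u_n=\sup_a\E[u(\theta,a)\mid\calH_n],\qquad
\Delta_n=\overline u_n-u_n,
\]
and let $X=\sum_{n\geq1}\Delta_n$.

We allow general discounting. Fix weights $\gamma_n>0$ that sum to one. A rule is \emph{optimal} if it maximizes $\sum_n\gamma_n\E[u_n]$. The \emph{horizon} in stage $n$ is
\[
h_n=\Gamma_{n+1}/\gamma_n,\qquad\mbox{where }\Gamma_n=\sum_{k\geq n}\gamma_k .
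\]
For the geometric weights $\gamma_n=(1-\delta)\delta^{n-1}$, with $\delta\in(0,1)$, one has $h_n=h$ for all $n$.

\begin{theorem}\label{main}
Let $R,D_1,D_2,\ldots$ be nonnegative random variables with $\E[R]<\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] In some decision problem, and under some optimal rule, the sequence $(\overline u-\underline u,\Delta_1,\Delta_2,\ldots)$ has the law of $(R,D_1,D_2,\ldots)$.
\item[(ii)] For every $n\geq1$, almost surely,
\begin{equation}\label{cond}
D_n+\E\Big[\sum_{k\geq n}\frac{D_k}{h_k}\,\Big|\,D_1,\ldots,D_n\Big]\leq\E[R\mid D_1,\ldots,D_n].
\end{equation}
\end{enumerate}
Moreover, the problem in (i) can be chosen so that, for all weights whose horizons satisfy $h'_n>h_n$ for each $n$, optimal rules exist and every one of them yields this same law.
\end{theorem}

For geometric weights, the expectation of (\ref{cond}) with $n=1$ reads $\E[X]\leq h(\E[R]-\E[\Delta_1])$, which contains (\ref{rsv}).

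As an illustration, let $R=1$. A deterministic sequence $(d_n)$ can then occur if and only if $0\leq d_n\leq1-\sum_{k\geq n}d_k/h_k$ for all $n$. Thus any nonnegative sequence with sum at most $\delta$ is, in a single problem, the experimentation of every optimal rule for every discount factor above $\delta$. Taking $d_n$ proportional to $1/(n\ln^2(n+1))$ gives the slow decay found in Proposition 2.3 of RSV. The theorem also identifies the weights under which $X$ is a.s.\ finite in all problems: they are those with $\sup_nh_n<\infty$. Indeed, if the horizons are unbounded, one may take $d_n=1/2$ on an infinite set of stages over which $\sum1/h_n\leq1$, and $d_n=0$ elsewhere.

\vskip\baselineskip
All the remaining results concern geometric weights. We first describe the possible laws of the total amount of experimentation, up to approximation. Call a pair of random variables \emph{attainable} if it has the law of $(R,X)$ under an optimal rule in some decision problem.

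\begin{theorem}\label{total}
Every attainable pair satisfies
\begin{equation}\label{gn}
\E[(X-z)^+]\leq h\,\E[R\one_{\{X>z\}}]\qquad\mbox{for all }z\geq0.
\end{equation}
Conversely, let $R$ and $X$ be nonnegative random variables that satisfy (\ref{gn}), with $\E[R]<\infty$. Then there are attainable pairs $(R,X_j)$ such that $X_j\leq X$ and $X_j\to X$ a.s.
\end{theorem}

\begin{corollary}\label{sharp}
(a) Fix the law of $R$, let $r$ be the nonincreasing rearrangement of $R$ on $(0,1)$, and let $\Phi$ be nondecreasing and convex on $[0,\infty)$. The supremum of $\E[\Phi(X)]$ over attainable pairs is
\[
\int_0^1\Phi\Big(h\int_s^1\frac{r(v)}{v}\,dv\Big)ds .
\]
(b) Suppose that $R\leq1$. Under every optimal rule, for all integers $k\geq1$, all $z\geq h$ and all events $B$ of positive probability,
\[
\E[X^k]\leq k!\,h^k,\qquad \prob(X\geq z)\leq e^{1-z/h},\qquad
\E[X\mid B]\leq h\Big(1+\ln\frac1{\prob(B)}\Big).
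\]
The first two bounds are best possible for each $\delta$, $k$ and $z$.
\end{corollary}

Inequalities of this form are familiar for compensators; see the references under (iv) in the introduction. What Theorem \ref{main} adds is that optimal experimentation obeys them and comes arbitrarily close to their extremal laws. The last bound in (b) is useful when one conditions on a value of the parameter. If that value has prior probability $\beta$, then (\ref{rsv}) only gives $h/\beta$, whereas (b) gives $h(1+\ln(1/\beta))$.

\vskip\baselineskip
We now keep the problem fixed and let the discount factor vary.

\begin{theorem}\label{patient}
(a) In any decision problem, if $\sigma_\delta$ is optimal for the discount factor $\delta$, then $(1-\delta)\E_{\sigma_\delta}[X]\to0$ as $\delta\to1$.

(b) Let $\varphi:(0,1)\to[0,\infty)$ satisfy $\varphi(\delta)\to0$ as $\delta\to1$. There is a decision problem with rewards in $[0,1]$ such that, for all $\delta$ close enough to $1$, optimal rules exist and each of them satisfies $X\geq\varphi(\delta)/(1-\delta)$ a.s.
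\end{theorem}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

\paragraph{Necessity.}
Fix an optimal rule. As in RSV, consider the continuation reward
\[
Y_n=\frac1{\Gamma_n}\sum_{k\geq n}\gamma_k\E[u_k\mid\calH_n]\leq\E[\overline u\mid\calH_n].
\]
If the event $\{\E[u(\theta,a)\mid\calH_n]>Y_n\}$ had positive probability for some $a$, then playing $a$ forever on this event would improve on the rule. Hence $Y_n\geq\overline u_n$. From $\Gamma_nY_n=\gamma_nu_n+\Gamma_{n+1}\E[Y_{n+1}\mid\calH_n]$ we get
\begin{equation}\label{drift}
\E[Y_{n+1}\mid\calH_n]-Y_n=\frac{Y_n-u_n}{h_n}\geq\frac{\Delta_n}{h_n}.
\end{equation}
Summation and monotone convergence give
\begin{equation}\label{key}
\E\Big[\sum_{k\geq n}\frac{\Delta_k}{h_k}\,\Big|\,\calH_n\Big]\leq\E[\overline u\mid\calH_n]-Y_n\leq\E[R\mid\calH_n]-\Delta_n,
\end{equation}
where the second inequality holds because $Y_n\geq u_n+\Delta_n\geq\E[\underline u\mid\calH_n]+\Delta_n$. The variables $\Delta_1,\ldots,\Delta_n$ are $\calH_n$-measurable, and conditioning (\ref{key}) on them yields (\ref{cond}).

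\paragraph{Sufficiency.}
Assume (\ref{cond}). In the problem we construct, the decision maker is paid for guessing an entire code, and she can learn its $n$th letter by giving up $D_n$ in stage $n$. The distribution of the letters makes this price exactly fair. As in the examples of RSV, information stops for good once she declines to pay.

\medskip\noindent\emph{Step 1: a product formula.}
We may assume that $\omega=(R,D_1,D_2,\ldots)$ is the coordinate process on a countable product of half-lines. Let $\calF_n=\sigma(D_1,\ldots,D_n)$, and set
\[
Z_n=\sum_{k\geq n}D_k/h_k,\qquad W_n=\E[R-Z_n\mid\calF_n].
\]
By (\ref{cond}), $\E[Z_1]\leq\E[R]$, so that $\E[Z_n]\to0$. Again by (\ref{cond}), we can choose $W_n$ to be a finite Borel function of $(D_1,\ldots,D_n)$ with $W_n\geq D_n$ everywhere. One has
\begin{equation}\label{Wdrift}
\E[W_{n+1}\mid\calF_n]=W_n+D_n/h_n.
\end{equation}
Define
\[
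p_n=\frac{W_n}{W_n+D_n/h_n},\qquad t_n=1-\frac{D_n}{W_n},
\]
with $p_n=t_n=1$ when $W_n=0$. Then $p_n,t_n\in[0,1]$ and $1-p_n\leq p_n/h_n$. By (\ref{Wdrift}), $W_n=p_n\E[W_{n+1}\mid\calF_n]$; this is the usual multiplicative decomposition of the submartingale $(W_n)$. Iterating, we obtain $W_n=\E[p_n\cdots p_{N-1}(R-Z_N)\mid\calF_n]$ for $N>n$. As $N\to\infty$, convergence in $L^1$ gives
\begin{equation}\label{product}
W_n=\E\Big[R\prod_{k\geq n}p_k\,\Big|\,\calF_n\Big].
\end{equation}

\medskip\noindent\emph{Step 2: the decision problem.}
Fix integers $L_n\geq1/h_n$. Given $\omega$, draw independent letters $x_n\in\{0,\ldots,L_n\}$, where $0$ has probability $p_n$ and each other value has probability $(1-p_n)/L_n\leq p_n$. The parameter is $\theta=(\omega,x)$, with $x=(x_n)_{n\geq1}$.

Let $C$ be the countable set of sequences of nonnegative integers with finitely many nonzero terms. By (\ref{product}),
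\[
\E[R\one_{\{x\notin C\}}]\leq\E\Big[R\Big(1-\prod_{k\geq n}p_k\Big)\Big]=\E[Z_n]\to0.
\]
Thus $x\in C$ a.s.\ on $\{R>0\}$. Give $C$ the discrete topology, and let $C\cup\{\infty\}$ be its one-point compactification, which is metrizable. Set
\[
A=(C\cup\{\infty\})\times[0,1],\qquad u(\theta,(y,t))=tR\one_{\{y=x\}}.
\]
The reward is continuous in the action, since each singleton of $C$ is open and closed. Moreover $\underline u=0$, and $\overline u=R$ a.s.

In stage 1 the decision maker observes $D_1$. In stage $n+1$ she observes $(x_n,D_{n+1})$ if the second coordinates of her first $n$ actions were $t_1,\ldots,t_n$. Otherwise she observes a blank symbol.

\medskip\noindent\emph{Step 3: the myopic reward.}
Let $\calG_n=\sigma(D_1,\ldots,D_n,x_1,\ldots,x_{n-1})$. Since $p_1,\ldots,p_{n-1}$ are $\calF_n$-measurable, $(x_1,\ldots,x_{n-1})$ and $\omega$ are conditionally independent given $\calF_n$. Therefore, for $y\in C$,
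\[
\E[R\one_{\{y=x\}}\mid\calG_n]=\one_{\{y_k=x_k\ \forall k<n\}}\,
\E\Big[R\prod_{k\geq n}\prob(x_k=y_k\mid\omega)\,\Big|\,\calF_n\Big].
\]
By (\ref{product}) this is at most $W_n$, with equality for the guess
\[
y^{(n)}=(x_1,\ldots,x_{n-1},0,0,\ldots).
\]

Consider any rule, and let $\tau\leq\infty$ be the first stage $n$ in which the second coordinate of the action differs from $t_n$. It is a stopping time of $(\calG_n)$. The event $\{n\wedge\tau=k\}$ belongs to both $\calH_n$ and $\calG_k$, and these two $\sigma$-fields have the same trace on it. As $t_nW_n=W_n-D_n$, it follows that
\begin{equation}\label{myopic}
\overline u_n=W_{n\wedge\tau},\qquad u_n\leq W_{n\wedge\tau}-D_n\one_{\{n<\tau\}}.
\end{equation}
The rule $\sigma^*$ that plays $(y^{(n)},t_n)$ in each stage $n$ has $\tau=\infty$ and achieves equality in (\ref{myopic}). Under this rule, $\Delta_n=D_n$ for all $n$.

\medskip\noindent\emph{Step 4: optimality.}
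Let $(\gamma'_n)$ be weights with horizons $h'_n\geq h_n$. By (\ref{Wdrift}),
\[
\E[W_{n\wedge\tau}]=\E[W_1]+\sum_{k<n}\frac1{h_k}\E[D_k\one_{\{k<\tau\}}].
\]
Together with (\ref{myopic}), this shows that every rule satisfies
\begin{equation}\label{verify}
\sum_n\gamma'_n\E[u_n]\leq\E[W_1]+\sum_k\gamma'_k\Big(\frac{h'_k}{h_k}-1\Big)\E[D_k\one_{\{k<\tau\}}].
\end{equation}
The series may be rearranged because $\E[Z_1]<\infty$ and $\E[D_k]\leq\E[R]$. The coefficients on the right are nonnegative, and $\sigma^*$ achieves equality with $\tau=\infty$. Hence $\sigma^*$ is optimal. Taking $\gamma'=\gamma$ proves (i).

Suppose now that $h'_k>h_k$ for all $k$. The coefficients in (\ref{verify}) are then positive. Any optimal rule must therefore satisfy $D_k\one_{\{k\geq\tau\}}=0$ a.s.\ for all $k$, and must achieve equality in (\ref{myopic}) for all $n$. For such a rule, $\Delta_n=D_n\one_{\{n<\tau\}}=D_n$ a.s. This proves the last assertion.

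\subsection{Proof of Theorem \ref{total}}

The first part is the Garsia--Neveu stopping argument. Let $\nu$ be the first stage $n$ with $\Delta_1+\cdots+\Delta_n>z$. Then $\{\nu<\infty\}=\{X>z\}$, and $(X-z)^+\leq\sum_{k\geq n}\Delta_k$ on the event $\{\nu=n\}\in\calH_n$. Integrating (\ref{key}) over this event and summing over $n$ gives (\ref{gn}).

Conversely, let $(R,X)$ satisfy (\ref{gn}). The case $z=0$ shows that $X$ is integrable. If $X=0$ a.s., apply Theorem \ref{main} with $D_n=0$. Otherwise fix $c\in(0,1)$ and $T>0$ with $\prob(X>T)>0$. By (\ref{gn}), the number $b=\E[R\one_{\{X>T\}}]$ is positive. For $0<\eta\leq\delta(1-c)b$, set
\[
D_n=c\eta\one_{\{X>n\eta\}}\quad\mbox{if }n\eta\leq T,\qquad D_n=0\quad\mbox{otherwise}.
\]
We check (\ref{cond}). On $\{D_n=0\}$ all later terms vanish, and there is nothing to prove. If $n\eta\leq T$, the event $B=\{D_n>0\}=\{X>n\eta\}$ is an atom of $\sigma(D_1,\ldots,D_n)$, on which $\sum_{k>n}D_k\leq c(X-n\eta)$. Since $1+1/h=1/\delta$, the left-hand side of (\ref{cond}) on $B$ is at most
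\[
\frac\eta\delta+\frac ch\E[X-n\eta\mid B]\leq(1-c)b+c\,\E[R\mid B]\leq\E[R\mid B].
\]
By Theorem \ref{main}, the pair $(R,\sum_nD_n)$ is attainable. Moreover,
\[
c(X\wedge T-\eta)\leq\sum_nD_n\leq X.
\]
It remains to let $c\to1$ and $\eta\to0$, while $T$ increases to the essential supremum of $X$.

\subsection{Proof of Corollary \ref{sharp}}

Put $q(s)=h\int_s^1r(v)\,dv/v$. By Fubini's theorem,
\begin{equation}\label{q}
\int_0^s(q(v)-q(s))\,dv=h\int_0^sr(v)\,dv,\qquad 0<s\leq1.
\end{equation}
Let $(R,X)$ satisfy (\ref{gn}), and let $Q$ be the nonincreasing rearrangement of $X$. Since $\prob(X>Q(s))\leq s$, inequality (\ref{gn}) with $z=Q(s)$ gives
\begin{equation}\label{Q}
\int_0^s(Q(v)-Q(s))\,dv\leq h\int_0^sr(v)\,dv.
\end{equation}
The functions $g(s)=s^{-1}\int_0^sq$ and $G(s)=s^{-1}\int_0^sQ$ are locally absolutely continuous on $(0,1]$. The left-hand sides of (\ref{q}) and (\ref{Q}) are a.e.\ equal to $-s^2g'(s)$ and $-s^2G'(s)$, so $g-G$ is nonincreasing. As $G(1)=\E[X]\leq h\E[R]=g(1)$, we conclude that $G\leq g$. Consequently, for all $z\geq0$,
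\[
\E[(X-z)^+]=\max_{0\leq s\leq1}\int_0^s(Q-z)\leq\int_0^1(q-z)^+.
\]
The function $\Phi-\Phi(0)$ is an integral of the functions $(\cdot-z)^+$ against a positive measure. Hence $\E[\Phi(X)]\leq\int_0^1\Phi(q)$.

For the reverse inequality, let $U$ be uniform on $(0,1)$. The function $q$ is continuous and nonincreasing, with $q(1)=0$. So the event $\{q(U)>z\}$ is either empty or equal to $\{U<s\}$ for some $s$ with $q(s)=z$. By (\ref{q}), the pair $(r(U),q(U))$ satisfies (\ref{gn}). Theorem \ref{total} and Fatou's lemma complete the proof of (a).

If $R\leq1$, then (\ref{gn}) implies
\begin{equation}\label{residual}
\E[(X-z)^+]\leq h\,\prob(X>z)\qquad\mbox{for all }z\geq0.
\end{equation}
The argument above thus applies with $r=1$, $q(s)=h\ln(1/s)$ and $g(s)=h(1+\ln(1/s))$. This gives the moment bound, and (a) gives its sharpness. The third bound is $\E[X\mid B]\leq G(\prob(B))\leq g(\prob(B))$. Applied to $B=\{X\geq z\}$, it yields the second.

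To see that the second bound is sharp, let $z'>z$ and let $\xi$ be exponential with mean $h$. Set $X'=\xi$ if $\xi\leq z'-h$, and $X'=z'$ otherwise. Since $z'=\E[\xi\mid\xi>z'-h]$, the variable $X'$ satisfies (\ref{residual}) with equality at thresholds up to $z'-h$. It also satisfies it at larger thresholds, because $X'\leq z'$. Theorem \ref{total} provides attainable pairs $(1,X_j)$ with
\[
\liminf_j\prob(X_j\geq z)\geq\prob(X'=z')=e^{1-z'/h}.
\]
Now let $z'$ decrease to $z$.

\subsection{Proof of Theorem \ref{patient}}

\paragraph{Part (a).}
Let $v^*\leq\E[\overline u]$ be the supremum of $\E_\sigma[u(\theta,a_n)]$ over all rules $\sigma$ and all stages $n$, and let $v(\delta)$ be the value of the problem. Under $\sigma_\delta$ we have $\E[Y_1]=v(\delta)$, and $\E[Y_N]\leq v^*$ for all $N$. By (\ref{drift}),
\[
\E_{\sigma_\delta}[X]\leq h\,(v^*-v(\delta)).
\]
The decision maker can follow any rule $\sigma$ until stage $n$ and repeat $a_n$ afterwards. Hence $v(\delta)\geq(1-\delta^{n-1})\E[\underline u]+\delta^{n-1}\E_\sigma[u(\theta,a_n)]$. It follows that $\liminf_{\delta\to1}v(\delta)\geq v^*$, which proves (a).

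\paragraph{Part (b).}
We offer the decision maker a menu of programs. Each program has an early phase, which sorts decision makers by their patience. It also has a late phase of experimentation, placed so far in the future that it does not upset this sorting.

Write $\delta=e^{-\lambda}$, so that $1/(1-\delta)\leq2/\lambda$ for $\lambda\leq1$. Choose a bounded nondecreasing function $\psi\geq0$ on $(0,\infty)$ with $\psi(0+)=0$ and $\psi(\lambda)\geq2\varphi(e^{-\lambda})$ for small $\lambda$. It is enough to obtain $\lambda X\geq\psi(\lambda)$ for small $\lambda$. For $j\geq1$ set
\[
c_j=64\Big(\psi\Big(\frac1j\Big)+\frac1j\Big),\qquad
b_j=\sum_{i\geq1}(c_i-c_{i+1})2^{1-j/i},\qquad \ep_j=b_j-b_{j+1}.
\]
The terms with $i\geq j$ show that $b_j\geq c_j$, and $b_j\to0$ by dominated convergence. The sequence $(\ep_j)$ is a positive combination of geometric sequences with ratios in $[1/2,1)$, so $\ep_j/2\leq\ep_{j+1}<\ep_j$. Being decreasing and summable, it satisfies $j\ep_j\to0$. Put $\ep_0=\ep_{-1}=\infty$ and $n_j=\lfloor b_j/(4\ep_{j-2})\rfloor$. Positive integers $\ell_j$ will be chosen below.

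The parameter $\theta$ is real and normally distributed. An action is a triple $(y,t,j)\in[-\infty,\infty]\times[0,1]\times\{1,2,\ldots,\infty\}$. The reward is $te^{-(\theta-y)^2/2}$, read as $0$ if $y=\pm\infty$. Under a normal belief with variance $s$, the highest expected reward for a given $t$ is $t(1+s)^{-1/2}$. We call $(1+s)^{-1/2}$ the \emph{level}. An observation of $\theta$ with independent normal noise of suitable variance raises the level to any prescribed higher value below one. Choose the prior so that the initial level is some $w_0<e^{-b_1}$.

The coordinate $j$ matters only in stage 1, where it selects a program. Program $\infty$ gives no information. Program $j<\infty$ gives at most two observations:
\begin{itemize}
\item if $t=0$ in stages $1,\ldots,j$, the level rises to $e^{-b_j}$ in stage $j+1$;
\item if in addition $t=0$ in the $n_j$ stages that follow stage $j+\ell_j$, the level rises to $e^{-b_j/2}$ in stage $j+\ell_j+n_j+1$.
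\end{itemize}
The level is a deterministic function of the past actions, so we can bound $\sum_n\gamma_nu_n$ along each play. If no observation is obtained, it is at most $w_0$. If only the first one is, it is at most $f_j(\lambda)=e^{-\lambda j-b_j}$. If both are, it is at most $f_j(\lambda)(1+e^{-\lambda\ell_j}(e^{b_j/2-\lambda n_j}-1))$. Each bound is achieved by some rule. The value is thus the larger of $w_0$ and $\sup_jF_j(\lambda)$, where
\[
F_j(\lambda)=f_j(\lambda)\Big(1+e^{-\lambda\ell_j}\big(e^{b_j/2-\lambda n_j}-1\big)^+\Big)\leq e^{-\lambda j-b_j/2}.
\]

Let $f=\sup_jf_j$, and note that $f(\lambda)\to1$ as $\lambda\to0$. We claim that $\ell_j$ can be chosen so that
\begin{equation}\label{sort}
F_j(\lambda)<f(\lambda)\qquad\mbox{for all }\lambda\notin[\ep_{j+1},\ep_{j-2}].
\end{equation}
We have $f_{j+1}/f_j=e^{\ep_j-\lambda}$. For $\lambda<\ep_{j+1}$ this ratio exceeds $e^{\ep_j-\ep_{j+1}}$, and for $\lambda>\ep_{j-2}$ we have $f_{j-1}/f_j>e^{\ep_{j-2}-\ep_{j-1}}$. Hence $f\geq\mu_jf_j$ outside the interval, for some constant $\mu_j>1$. Choose $\lambda_j>0$ such that $f>e^{-b_j/2}$ on $(0,\lambda_j)$. There (\ref{sort}) holds whatever $\ell_j$ is. For $\lambda\geq\lambda_j$ it holds as soon as $1+e^{b_j/2-\lambda_j\ell_j}<\mu_j$. This proves the claim.

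Now let $\lambda$ be small, so that $f(\lambda)>w_0$. The supremum of $F_j(\lambda)$ over $j$ is attained, since $F_j(\lambda)\leq e^{-\lambda j}$, and it is at least $f(\lambda)$. Optimal rules therefore exist, and each of them a.s.\ selects a maximizing $j$. By (\ref{sort}), $\ep_{j+1}\leq\lambda\leq\ep_{j-2}$. In particular $j\to\infty$ as $\lambda\to0$, so we may assume that $\ep_{j-2}\leq1/j$ and $e^{-b_j}\geq1/2$.

Since $\lambda n_j\leq b_j/4$, the second observation is strictly profitable, and an optimal rule a.s.\ obtains it. This takes $n_j$ stages in which $\Delta_n=e^{-b_j}$. Using $\ep_{j+1}\geq\ep_{j-2}/8$ and $b_j\geq c_j$, we get
\[
\lambda X\geq\frac{\ep_{j+1}n_j}2\geq\frac12\Big(\frac{b_j}{32}-\ep_{j+1}\Big)\geq\psi(1/j)\geq\psi(\lambda).
\]

\section{Application}

In the problems constructed so far, the decision maker does not see her payoffs. We now use (\ref{key}) to find how much she can experiment when she does.

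A \emph{$K$-armed bandit} is a decision problem with $A=\{1,\ldots,K\}$ in which the observation of stage $n+1$ includes a payoff $\xi_{n+1}\in[0,1]$ whose mean, given $\theta$ and any past, is $u(\theta,a_n)$. The arms may be correlated, and there may be any amount of additional information.

\begin{theorem}\label{bandit}
Let $K\geq2$ and $\delta\in(0,1)$, and put $\kappa=\min\{h,\sqrt{Kh}\}$.

(a) In every $K$-armed bandit, every optimal rule satisfies
\[
\E\Big[\sum_{k\geq n}\Delta_k\,\Big|\,\calH_n\Big]\leq\kappa\qquad\mbox{for all }n.
\]
In particular $\E[X]\leq\kappa$, and the three bounds of Corollary \ref{sharp}(b) hold with $\kappa$ in place of $h$.

(b) There is a bandit with $K$ independent Bernoulli arms in which every optimal rule satisfies $\E[X]\geq c\kappa$, where $c>0$ is a universal constant.
\end{theorem}

\paragraph{Proof of (a).}
The bound $h$ follows from (\ref{key}). For the bound $\sqrt{Kh}$, we compare the optimal rule with Thompson sampling. The regret estimate below is that of Lattimore and Szepesv\'ari (2019), combined with discounting as in Russo and Van Roy (2018). We give the argument because our observations are more general.

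Let $i^*$ be the first arm that maximizes $u(\theta,\cdot)$. Let $\sigma'$ follow the optimal rule before stage $n$, and in each stage $k\geq n$ draw an arm from the distribution $\pi_k(i)=\prob_{\sigma'}(i^*=i\mid\calH_k)$. Under $\sigma'$, put
\[
d_k(i)=\E[u(\theta,i)\mid\calH_k,i^*=i]-\E[u(\theta,i)\mid\calH_k],
\]
with $d_k(i)=0$ if $\pi_k(i)=0$. The regret in stage $k$ is
\[
\rho_k=\E[\overline u-u(\theta,a_k)\mid\calH_k]=\sum_i\pi_k(i)d_k(i).
\]
Fix $i$ with $\pi_k(i)>0$. Let $\E'$ be the expectation given $\calH_k$ and $a_k=i$, and let $L=\pi_{k+1}(i)/\pi_k(i)$. Then $\E'[L]=1$ and $d_k(i)=\E'[(L-1)(\xi_{k+1}-\frac12)]$. By the Cauchy--Schwarz inequality,
\[
d_k(i)^2\leq\tfrac14\E'[(\sqrt L-1)^2]\,\E'[(\sqrt L+1)^2]=1-(\E'[\sqrt L])^2,
\]
so that $\E'[\sqrt L]\leq1-d_k(i)^2/2$. When another arm is drawn, the conditional mean of $\sqrt L$ is at most one, by Jensen's inequality. Hence $\Psi_k=\sum_i\sqrt{\pi_k(i)}\leq\sqrt K$ satisfies
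\[
\E[\Psi_k-\Psi_{k+1}\mid\calH_k]\geq\tfrac12\sum_i\pi_k(i)^{3/2}d_k(i)^2.
\]
The Cauchy--Schwarz inequality now gives
\[
\rho_k^2\leq\Psi_k\sum_i\pi_k(i)^{3/2}d_k(i)^2\leq2\sqrt K\,\E[\Psi_k-\Psi_{k+1}\mid\calH_k],
\]
and therefore $\sum_{k\geq n}\E_{\sigma'}[\rho_k^2\mid\calH_n]\leq2K$.

A randomized rule is a mixture of pure rules. So the optimal rule cannot be improved by switching to $\sigma'$ on an event of $\calH_n$, and its continuation reward satisfies
\[
\E[\overline u\mid\calH_n]-Y_n\leq(1-\delta)\sum_{k\geq n}\delta^{k-n}\E_{\sigma'}[\rho_k\mid\calH_n]\leq(1-\delta)\sqrt{\frac{2K}{1-\delta^2}}.
\]
By the first inequality in (\ref{key}),
\[
\E\Big[\sum_{k\geq n}\Delta_k\,\Big|\,\calH_n\Big]\leq\delta\sqrt{\frac{2K}{1-\delta^2}}=\sqrt{\frac{2\delta}{1+\delta}\,Kh}\leq\sqrt{Kh}.
\]
The stopping argument in the proof of Theorem \ref{total} then yields (\ref{residual}) with $\kappa$ in place of $h$. The bounds of Corollary \ref{sharp}(b) were derived from (\ref{residual}) alone.

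\paragraph{Proof of (b).}
In both examples below some arms are \emph{safe}, with a common known mean $s$. Pulling a safe arm leaves the belief unchanged. By the dynamic programming equation, an optimal rule a.s.\ never pulls one at a belief whose value exceeds $s$.

Suppose first that $h<96$. Let one arm have mean $0$ or $1$ with equal probabilities, and let the others be safe with $s=1/2+\delta/8$. Trying the unknown arm and then using a best arm yields $1/2+\delta s/2>s$. Every optimal rule thus starts with the unknown arm, and $X\geq\delta/8\geq h/776$.

Suppose now that $h\geq96$, and set
\[
m=\min\{K-1,\lfloor h/96\rfloor\},\qquad
N=\Big\lfloor\sqrt{\frac h{96m}}\Big\rfloor\geq1,\qquad
\ep=\frac12\tanh\frac{\ln2}{2N}.
\]
Then $(1+2\ep)/(1-2\ep)=2^{1/N}$ and $1/(6N)\leq\ep\leq\min\{1/6,1/(4N)\}$. There are $m$ independent \emph{risky} arms. Each is either good, with mean $1/2+\ep$, or bad, with mean $1/2-\ep$, and its prior odds of being good are $1/(8m)$. The other arms are safe with $s=1/2$.

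Draw in advance the sequence of outcomes of each risky arm. Let $U^i_k$ be the number of successes minus the number of failures among the first $k$ outcomes of arm $i$. After $k$ pulls, the odds that this arm is good are $2^{U^i_k/N}/(8m)$. Let $T_i\leq\infty$ be the first $k$ with $U^i_k=-N$.

We claim that an optimal rule pulls no safe arm as long as some risky arm $i$ has been pulled fewer than $T_i$ times. The odds of such an arm are at least $1/(16m)$. Consider pulling it until its walk falls one unit below its current position, and using a safe arm afterwards. If the arm is bad, this takes $1/(2\ep)$ pulls on average, so the expected total loss relative to the safe arm is at most $1/2$. If the arm is good there is no loss, and with probability $4\ep/(1+2\ep)\geq3\ep$ it is pulled forever, for a total discounted gain of $\ep/(1-\delta)>\ep h$. Since
\[
\frac{3\ep^2h}{16m}\geq\frac h{192mN^2}\geq\frac12,
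\]
the value exceeds $s$, and the claim follows. Consequently, the total number of pulls of risky arms is a.s.\ at least $\sum_iT_i$.

Let $B$ be the event that no risky arm ever reaches posterior probability $1/4$ of being good along its own sequence of outcomes. These posteriors are martingales that start below $1/(8m)$, so $\prob(B)\geq1/2$ by Doob's inequality and a union bound. On $B$, each pull of a risky arm has $\Delta_n\geq\ep/2$. Next, given the type of arm $i$, the drift of $U^i$ over at most $N^2/8$ steps does not exceed $N/16$ in absolute value. By Kolmogorov's inequality,
\[
\prob(T_i\leq N^2/8)\leq\frac{N^2/8}{(15N/16)^2}<\frac14.
\]
Hence $\prob(B\cap\{T_i>N^2/8\})\geq1/4$ for each $i$, and
\[
\E[X]\geq\frac\ep2\sum_{i=1}^m\E[T_i\one_B]\geq\frac{\ep mN^2}{64}\geq\frac{mN}{384}\geq\frac{\sqrt{mh}}{768\sqrt{96}}.
\]
Since $m\geq\min\{K,h\}/192$, this proves (b) with $c=10^{-6}$. We have not tried to optimize this constant.

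\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aghion, P., Bolton, P., Harris, C. and Jullien, B. (1991). Optimal learning by experimentation. \emph{Review of Economic Studies} 58, 621--654.
\item de Oliveira, H. and Lamba, R. (2025). Rationalizing dynamic choices. arXiv:2504.05251.
\item Fudenberg, D. and He, K. (2026). Patient learning in endogenous environments. arXiv:2611.37896.
\item Galtchouk, L. and Sonin, I. (2010). On some estimates for bounded submartingales and the shift inequality. arXiv:1008.0573.
\item Garsia, A. M. (1973). \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin.
\item Gushchin, A. A. (2018). The joint law of terminal values of a nonnegative submartingale and its compensator. \emph{Theory of Probability and Its Applications} 62, 216--235.
\item Lattimore, T. and Szepesv\'ari, C. (2019). An information-theoretic approach to minimax regret in partial monitoring. \emph{Conference on Learning Theory}. arXiv:1902.00470.
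\item Os\c{e}kowski, A. (2010). Sharp inequalities for sums of nonnegative random variables and for a martingale conditional square function. \emph{ALEA} 7.
\item Pemantle, R. (1996). Maximum variation of total risk. \emph{Statistics and Probability Letters} 28.
\item Rosenberg, D., Solan, E. and Vieille, N. (2009). On the optimal amount of experimentation in sequential decision problems. arXiv:0907.2002.
\item Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research} 17.
\item Russo, D. and Van Roy, B. (2018). Satisficing in time-sensitive bandit learning. arXiv:1803.02855.
\end{list}

\end{document}
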